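\documentclass[12pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\dist}{\operatorname{dist}}
\title[Angles and spectral gaps for moving projections]{Angles and spectral gaps for projections moved by free unitary Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P,Q$ be orthogonal projections in any relative position and let $Y$ be a free unitary Brownian motion which is $\star$-free from $\{P,Q\}$. It is known that $P$ and $Y_tQY_t^{\star}$ are in general position for $t>0$. When $\tau(P)+\tau(Q)\neq1$, we bound their angle from below by an explicit positive quantity, which is attained for $P=Q$. Next, we move $n$ projections of total trace $\Theta\neq1$ by Brownian motions which are free from them and from each other. The non zero spectrum of their sum then lies above $(1-e^{-t})(1-\sqrt{\Theta})^2$, the best bound independent of $n$. For sums with positive matrix coefficients, we give a necessary and sufficient condition for a gap at zero to open from every initial position. As a consequence, if $1$ and the traces are rationally independent, then at any positive time the lattice generated by the moving projections lies in the unital $C^{\star}$-algebra they generate, and any two of its elements make a positive angle.
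\end{abstract}
\maketitle

\section{Reminder and main results}
Throughout, $\mathscr A$ is a von Neumann algebra with a faithful normal tracial state $\tau$, acting on $\mathscr H=L^2(\mathscr A,\tau)$. Two projections $p,q\in\mathscr A$ are in \emph{general position} if
\[
\tau(p\wedge q)=\max(\tau(p)+\tau(q)-1,0).
\]
Let $Y$ be a free unitary Brownian motion (\cite{Biane}), normalized by $\tau(Y_t)=e^{-t/2}$. Demni and Hmidi (\cite{DH}, Theorem 1) proved that a projection $P$ which is free from $Y$ is in general position with $Y_tPY_t^{\star}$ for all $t>0$. Collins and Kemp (\cite{CK}) had treated the pair $P$, $Y_tQY_t^{\star}$ when both traces equal $1/2$. Izumi and Ueda (\cite{IU}, Remark 3.5) deduced the case of an arbitrary pair from Voiculescu's liberation theory (\cite{Voi}). Their argument covers every free unitary of finite Fisher information; see also \cite{JRW}, Section 7, for unitaries other than $Y_t$. Hamdi (\cite{Hamdi}) then showed that the angles of the pair have a bounded density apart from the forced atoms. The propagation of the edges of this distribution is considered in \cite{CK}, and equal traces are studied further in \cite{DHam}. For several variables which are themselves free, the kernels of arbitrary polynomials are described in \cite{MSY} and \cite{ACSY}.

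General position is a statement about a kernel. It allows the two subspaces to come arbitrarily close away from their intersection. Our purpose is to replace it by estimates in operator norm which hold for every initial position and for any number of projections. For a positive operator $X$ and projections $p,q$, set
\[
\gap(X):=\inf(\operatorname{sp}(X)\setminus\{0\}),\qquad \cos(p,q):=\|pq-p\wedge q\|,
\]
with $\gap(0)=+\infty$. The second quantity is the cosine of the Friedrichs angle. We shall use two consequences of the normal form of a pair of projections (\cite{Halmos}). Writing $p^{\perp}=1-p$, the operators $pq^{\perp}p$ and $p^{\perp}qp^{\perp}$ have the same spectrum outside $\{0,1\}$, and
\begin{equation}\label{angle}
\cos(p,q)=\cos(p^{\perp},q^{\perp})=1-\min\{1,\gap(p+q)\}.
\end{equation}
Our first result says that the pair considered in \cite{DH} is the extremal one.

\begin{teo}\label{T1}
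Let $P,Q$ be projections such that $\{P,Q\}$ is $\star$-free from $Y$, and assume that $\kappa:=|\tau(P)+\tau(Q)-1|\in(0,1)$. For every $t>0$, the projections $P$ and $Y_tQY_t^{\star}$ are in general position and
\[
\cos(P,Y_tQY_t^{\star})\leq c_{\kappa}(t):=\min_{r>1}\sqrt{\frac{r^2-\kappa^2}{r^2-1}}\left(\cosh\frac{rt}2-\frac1r\sinh\frac{rt}2\right).
\]
Equality holds if $P=Q$. Moreover $c_{\kappa}(t)^2\leq1-\kappa^2(1-e^{-t/2})$.
\end{teo}

The assumption $\kappa\neq0$ is needed. If $P=Q$ has trace $1/2$, then $PY_tPY_t^{\star}P$ is distributed in $P\mathscr AP$ as $(Y_{2t}+Y_{2t}^{\star}+2)/4$ (\cite{DHH}), and the cosine equals $1$.

To deal with more projections, fix a von Neumann subalgebra $\mathscr B$ and free unitary Brownian motions $Y^1,\dots,Y^n$ such that $\mathscr B,Y^1,\dots,Y^n$ are $\star$-free. For $a_i\in M_d(\mathscr B)=M_d(\mathbb C)\otimes\mathscr B$, $1\leq i\leq n$, write
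\[
a_i(t):=(1\otimes Y^i_t)\,a_i\,(1\otimes Y^i_t)^{\star}.
\]
From now on $P_1,\dots,P_n\in\mathscr B$ are projections with traces $\theta_1,\dots,\theta_n$. Unless otherwise stated, nothing is assumed about their joint distribution.

\begin{teo}\label{T2}
Assume that $\Theta:=\theta_1+\dots+\theta_n\notin\{0,1\}$. For every $t>0$, the projection $\bigvee_iP_i(t)$ has trace $\min(1,\Theta)$ and
\[
\sum_{i=1}^nP_i(t)\geq(1-e^{-t})(1-\sqrt{\Theta})^2\,\bigvee_{i=1}^nP_i(t).
\]
For given $t$ and $\Theta$, no larger constant is valid for all $n$ and all $P_1,\dots,P_n$.
\end{teo}

Iterated sums and intersections of subspaces lead to matrix coefficients. Put $\tau_d:=\Tr\otimes\tau$ on $M_d(\mathscr A)$, so that $\tau_d(1)=d$, and let $\rk(a)$ be the trace of the range projection of $a$. A subspace $V\subset\mathbb C^d$ is identified with its orthogonal projection, and a scalar matrix $b$ with $b\otimes1$. Finally, $\bar t:=\min(t,1)$.

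\begin{teo}\label{T3}
Let $a_1,\dots,a_n\in M_d(\mathscr B)$ be positive and assume that
\begin{equation}\label{expand}
\sum_{i=1}^n\rk(a_iV)>\dim V\qquad\text{for every subspace }0\neq V\subset\mathbb C^d.
\end{equation}
Then $\sum_ia_i(t)\geq c\,\bar t^{\,d}$ for all $t>0$. The constant $c>0$ depends only on the $\star$-distributions of the entries of each $a_i$, taken one $i$ at a time. For every $d$, there is an example in which the exponent $d$ cannot be lowered.
\end{teo}

When the sum is allowed to have a kernel, we obtain an exact criterion.

\begin{teo}\label{T4}
Let $A_1,\dots,A_n\in M_d(\mathbb C)$ be positive semidefinite and assume $0<\theta_i<1$ for all $i$. Set
\[
X_t:=\sum_{i=1}^nA_i\otimes P_i(t),\qquad F_{\theta}(V):=\sum_{i=1}^n\theta_i\dim(A_iV)-\dim V,
\]
where $V$ runs over all subspaces of $\mathbb C^d$, including $0$.
\begin{enumerate}
\item If $F_{\theta}$ has a unique minimizer, then for all $t>0$
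\[
\gap(X_t)\geq c\,\bar t^{\,nd},\qquad \rk(X_t)=d+\min F_{\theta},
\]
where $c>0$ depends only on the $A_i$ and the $\theta_i$.
\item If $F_{\theta}$ has several minimizers and $P_1,\dots,P_n$ are free, then $\gap(X_t)=0$ for all $t$.
\end{enumerate}
\end{teo}

A \emph{lattice polynomial} $\omega$ is an expression built from $n$ variables with $\wedge$ and $\vee$. We write $\omega_t:=\omega(P_1(t),\dots,P_n(t))$.

\begin{cor}\label{COR}
Assume that $1,\theta_1,\dots,\theta_n$ are linearly independent over $\mathbb Q$, and let $\omega,\omega'$ be lattice polynomials. For every $t>0$, the projection $\omega_t$ belongs to $C^{\star}(1,P_1(t),\dots,P_n(t))$ and
\[
\cos(\omega_t,\omega'_t)\leq1-c\,\bar t^{\,N},
\]
where $c>0$ and $N$ depend only on $\omega,\omega'$ and the traces.
\end{cor}

Let us indicate the origin of the tools. The first two theorems are proved by pushing a barrier against the spectrum while controlling the trace of the resolvent, an idea of Batson, Spielman and Srivastava (\cite{BSS}). In infinite dimension, a bound on this trace does not by itself keep the barrier away from the spectrum, and we have to control all the negative moments. For two projections the barriers are the characteristics of \cite{DH} in other coordinates, our $r^2$ being their parameter $a$. The point of Theorem \ref{T1} is that they confine every other initial position.

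The proof of Theorem \ref{T3} uses Voiculescu's integration by parts (\cite{Voi}), a tool of the kind applied to kernels in \cite{MSY}. It is combined with a rescaling modelled on the isotropic position of Barthe and Forster (\cite{Barthe}, \cite{Forster}). Condition \eqref{expand} is a strict form of the subspace condition for Brascamp--Lieb inequalities (\cite{BCCT}). The rank formula in Theorem \ref{T4} is the analogue of a formula of Crawley-Boevey for generic quiver representations (\cite{CB}); it is a by-product here, our concern being the gap. A gap of a similar nature is known for rectangular random matrices with a variance profile bounded below (\cite{AEK}).

The plan is the following. Section 2 contains the differential inequalities and the barrier principle, from which we deduce Theorem \ref{T1} and the bound of Theorem \ref{T2} in Section 3. Section 4 prepares the matrix case, which is completed in Section 5. The last section shows that the constant of Theorem \ref{T2} and the exponent of Theorem \ref{T3} are optimal. The letters $c,C$ denote positive constants which may change from line to line.

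\section{The time-dependent regime}
\subsection{Recursive inequalities}
In this section and the next, $X_t:=\sum_iP_i(t)$ and $\mu_t$ is its spectral distribution. Set
\[
\alpha:=\min(1,\Theta),\qquad\beta:=\max(1,\Theta),\qquad\nu_t:=\mu_t-(1-\alpha)\delta_0.
\]
If $\Theta<1$, write $X_t=Z_tZ_t^{\star}$ with the row $Z_t=(Y^1_tP_1,\dots,Y^n_tP_n)$. Comparing moments, we see that $\nu_t$ is the spectral distribution of $Z_t^{\star}Z_t$ in the corner of $(M_n(\mathscr A),\tau_n)$ defined by $\operatorname{diag}(P_1,\dots,P_n)$. In all cases, $\nu_t$ is therefore a positive measure of mass $\alpha$ on $[0,n]$. Since the $Y^i$ are norm continuous (\cite{Biane}), the lower edge
\[
\lambda(t):=\min\operatorname{supp}\nu_t
\]
is continuous. For $z<\lambda(t)$, put $m_k(t,z):=\int(x-z)^{-k}\nu_t(dx)$.

We treat two cases at once by means of a parameter $\epsilon$: either $\epsilon=0$ and $n$ is arbitrary, or $\epsilon=1/2$, $n=2$ and $\Theta>1$. Define
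\begin{align*}
v(z,g)&:=\beta-\alpha-(1-2\epsilon)z-2z(1-\epsilon z)g,\\
w(z,g)&:=(1-2\epsilon)g+(1-2\epsilon z)g^2.
\end{align*}

\begin{pro}\label{rec}
The functions $m_k$ are $C^1$ on $\{z<\lambda(t)\}$ and satisfy
\begin{align}
\partial_tm_1+v(z,m_1)m_2&\leq w(z,m_1),\label{m1}\\
\frac1k\partial_tm_k+v(z,m_1)m_{k+1}&\leq(1+m_1)m_k+n\sum_{l=2}^km_lm_{k+2-l},\quad k\geq2.\label{mk}
\end{align}
If $\epsilon=1/2$ and $\theta_1=\theta_2$, then \eqref{m1} is an equality.
\end{pro}

\begin{proof}
Define positive measures $\mu^i_t$ by $\int f\,d\mu^i_t=\tau(P_i(t)f(X_t))$. Their sum is $x\,\nu_t(dx)$. If $B^i$ is the free additive Brownian motion driving $Y^i$, the free It\^o formula (\cite{BS}) gives
\[
dP_i(t)=\sqrt{-1}\,[dB^i_t,P_i(t)]+(\theta_i-P_i(t))\,dt.
\]
For adapted $a,b$, the rule $dB^i\,b\,dB^j=\delta_{ij}\tau(b)\,dt$ yields
\[
\tau(a\,dX\,b\,dX)=\sum_i\big[\tau(aP_i(t))\tau(b)+\tau(a)\tau(bP_i(t))-2\tau(aP_i(t))\tau(bP_i(t))\big]dt.
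\]
Hence, for a polynomial $f$ and with $f'[x,y]:=(f'(x)-f'(y))/(x-y)$,
\[
\frac d{dt}\int f\,d\mu_t=\int(\Theta-x)f'\,d\mu_t+\sum_i\iint f'[x,y]\,\mu^i_t(dx)\,(\mu_t-\mu^i_t)(dy).
\]
Substitute $\mu_t=\nu_t+(1-\alpha)\delta_0$. When $\Theta<1$, the atom contributes
\[
(1-\Theta)\Big[\Theta f'(0)+\int(f'(x)-f'(0))\,\nu_t(dx)\Big]=(1-\Theta)\int f'\,d\nu_t.
\]
In all cases we thus get
\begin{multline*}
\frac d{dt}\int f\,d\nu_t=\int(\beta-x)f'\,d\nu_t\\
+\iint f'[x,y]\Big(x\,\nu_t(dx)\nu_t(dy)-\sum_i\mu^i_t(dx)\mu^i_t(dy)\Big).
\end{multline*}
In integrated form, this extends to $f\in C^2[0,n]$ by approximation, and the right side is continuous in $t$. All the measures are carried by $[\lambda(t),n]$ and $\lambda$ is continuous, so we may take $f(x)=(x-z)^{-k}$. Put $q^i_l:=\int(x-z)^{-l}d\mu^i_t\geq0$ and $q_l:=\sum_iq^i_l=m_{l-1}+zm_l$. Then
\begin{equation}\label{exact}
\frac1k\partial_tm_k=-\beta m_{k+1}+q_{k+1}+\sum_{l=1}^{k+1}\Big(q_lm_{k+2-l}-\sum_iq^i_lq^i_{k+2-l}\Big).
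\end{equation}

We claim that $\sum_iq^i_lq^i_j\geq\epsilon q_lq_j$. This is clear if $\epsilon=0$. If $n=2$, then $P_1(t)-P_2(t)$ anticommutes with $X_t-1$, so that $\tau[(P_1(t)-P_2(t))(X_t-1)^k]=0$ for $k\geq1$. Thus $\mu^1_t-\mu^2_t=(\theta_1-\theta_2)\delta_1$ has a constant sign, and
\[
q^1_lq^1_j+q^2_lq^2_j-\tfrac12q_lq_j=\tfrac12(q^1_l-q^2_l)(q^1_j-q^2_j)\geq0,
\]
with equality if $\theta_1=\theta_2$.

Insert this bound in \eqref{exact} and write $q_{k+1}=m_k+zm_{k+1}$. Since $q_1=\alpha+zm_1$ and $\epsilon\alpha=\epsilon$, the coefficient of $m_{k+1}$ is
\[
-\beta+z+q_1+zm_1-2\epsilon zq_1=-v(z,m_1).
\]
The remaining terms are
\[
(1+m_1-2\epsilon q_1)m_k+\sum_{l=2}^kq_l(m_{k+2-l}-\epsilon q_{k+2-l}).
\]
For $k=1$ they add up to $w(z,m_1)$. For $k\geq2$, we bound them using $0\leq q_l\leq nm_l$.
\end{proof}

\subsection{Dynamics of the lower edge}
The characteristics of \eqref{m1} cannot cross the edge:

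\begin{pro}\label{barrier}
Let $(z,g)$ be a solution on $[0,T]$ of
\begin{equation}\label{char}
\dot z=v(z,g),\qquad\dot g=w(z,g),
\end{equation}
with $z(0)<0$ and $m_1(0,z(0))\leq g(0)$. Then $\lambda(T)\geq z(T)$.
\end{pro}

\begin{proof}
Keep the initial data and replace the first equation by $\dot z=v(z,g)-2\delta$. For small $\delta>0$ the new solution exists on $[0,T]$, and it tends to the old one as $\delta\to0$. It is enough to show that it satisfies $z<\lambda$ on $[0,T]$. Suppose not, and let $t_0>0$ be the first time at which $z(t_0)=\lambda(t_0)$. On $[0,t_0)$, set $M_k(t):=m_k(t,z(t))$ and
\[
D:=\dot z-v(z,M_1)=2z(1-\epsilon z)(M_1-g)-2\delta.
\]
Since $\partial_zm_k=km_{k+1}$, inequality \eqref{m1} gives
\begin{equation}\label{M1}
\dot M_1\leq DM_2+w(z,M_1).
\end{equation}
It follows that $\frac d{dt}(M_1-g)\leq h\cdot(M_1-g)$ for a continuous function $h$ on $[0,t_0)$. Hence $0<M_1\leq g$. Because $z(t_0)\in[0,n]$, we have $z(1-\epsilon z)\geq0$ at $t_0$. Therefore $D\leq-\delta$ on some interval $[t_1,t_0)$, on which we now work.

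By \eqref{M1}, $\delta M_2\leq C-\dot M_1$, so $M_2$ is integrable. By \eqref{mk}, $\dot M_2\leq2(C+nM_2)M_2$, so $M_2$ is bounded by Gronwall's lemma. Put $N_j:=M_{j+2}$ for $j\geq1$. Then \eqref{mk} gives, with $C$ independent of $j$,
\[
\dot N_j\leq Cj\Big(N_j+\sum_{l=1}^{j-1}N_lN_{j-l}\Big).
\]
As $z(t_1)<\lambda(t_1)$, there is $A$ such that $N_j(t_1)\leq A^j/j^2$ for all $j$. Since $\sum_{l=1}^{j-1}l^{-2}(j-l)^{-2}\leq7j^{-2}$, the functions $j^{-2}A^je^{8Cj(t-t_1)}$ satisfy the reverse differential inequalities. By induction on $j$, they dominate the $N_j$. Consequently
\[
\frac1{\lambda(t)-z(t)}=\lim_{j\to\infty}N_j(t)^{1/j}\leq Ae^{8CT},\qquad t_1\leq t<t_0,
\]
which contradicts $z(t_0)=\lambda(t_0)$.
\end{proof}

\section{Resolution of the characteristic system}

\begin{proof}[Proof of Theorem \ref{T1}]
Passing to complements preserves general position and the angle, so we may assume that $\tau(P)+\tau(Q)=1+\kappa$. Take $P_1=P$, $P_2=Q$ and $T=t/2$. The unitary $(Y^1_T)^{\star}Y^2_T$ is free from $\{P,Q\}$ and has the law of $Y_t$ (\cite{Biane}). Thus $(P_1(T),P_2(T))$ has the same distribution as $(P,Y_tQY_t^{\star})$. With $\epsilon=1/2$, the system \eqref{char} reads
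\[
\dot z=\kappa-z(2-z)g,\qquad\dot g=(1-z)g^2.
\]
For $r>1$, put
\begin{align*}
\gamma_r(s)&:=\sqrt{\frac{r^2-\kappa^2}{r^2-1}}\Big(\cosh rs-\frac1r\sinh rs\Big)\\
&\phantom{:}=\sqrt{1-\frac{\kappa^2}{r^2}}\,\cosh\Big(rs-\artanh\frac1r\Big).
\end{align*}
We have $\ddot\gamma_r=r^2\gamma_r$ and $r^2(1-\gamma_r^2)=\kappa^2-\dot\gamma_r^2$. These identities show that
\[
z_r:=1-\gamma_r,\qquad g_r:=\frac{r^2}{\kappa-\dot\gamma_r}
\]
solve the system as long as $\dot\gamma_r<\kappa$. Write $\gamma:=\gamma_r(0)>1$. Then $z_r(0)<0$ and $\dot\gamma_r(0)=-\gamma$. The probability measure $\nu_0$ is carried by $[0,2]$ and has mean $1+\kappa$, so by convexity
\begin{equation}\label{init}
m_1(0,z_r(0))\leq\frac{1-\kappa}{2(\gamma-1)}+\frac{1+\kappa}{2(\gamma+1)}=\frac{\gamma-\kappa}{\gamma^2-1}=g_r(0).
\end{equation}

Let $\rho>1$ be the solution of $\rho T=\artanh(1/\rho)$. For $r>\rho$ we have $\gamma_r(T)\geq\sqrt{1-\kappa^2/r^2}>\gamma_{\rho}(T)$, while $\gamma_r(T)\to\infty$ as $r\to1$. So the minimum $c_{\kappa}(t)$ of $r\mapsto\gamma_r(T)$ is attained at some $r_*\in(1,\rho]$. Comparing power series gives $T=\rho^{-1}\artanh\rho^{-1}\leq-\log(1-\rho^{-2})$, whence
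\[
c_{\kappa}(t)^2\leq1-\kappa^2\rho^{-2}\leq1-\kappa^2(1-e^{-T}).
\]
For $r\leq\rho$ we have $\dot\gamma_r\leq0$ on $[0,T]$, so Proposition \ref{barrier} applies. It gives $X_T\geq1-c_{\kappa}(t)>0$. Thus $P_1(T)\vee P_2(T)=1$, which is general position, and the bound on the cosine follows from \eqref{angle}.

Now let $P=Q$, so that \eqref{m1} and \eqref{init} are equalities. Suppose that $\lambda(T)>1-c_{\kappa}(t)=\max_rz_r(T)$. For $r$ close to $1$, we have $z_r<0$ on $[0,T]$. The function $m_1(s,z_r(s))-g_r(s)$ then solves a homogeneous linear equation and vanishes at $s=0$, so
\[
m_1(T,z_r(T))=g_r(T).
\]
Both sides are real analytic in $r$ on an open interval containing $(1,\rho]$, hence they agree there. Since $\partial_rz_r(T)=0$ at $r_*$, we get $\partial_rg_r(T)=0$ at $r_*$ too. But $(\partial_rz_r,\partial_rg_r)$ solves the linearized system and $\partial_rz_r(0)\neq0$, so this vector never vanishes. Therefore $\lambda(T)=1-c_{\kappa}(t)$, and equality follows from \eqref{angle}.
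\end{proof}

\begin{rem}
General position for $\kappa=0$ is a limiting case. After enlarging the algebra of the initial pair, choose $Q'\leq Q$ with $\tau(Q-Q')=\eta>0$ small. Then $P\wedge Y_tQ'Y_t^{\star}=0$, so $\tau(P\wedge Y_tQY_t^{\star})\leq\eta$. Hence Theorem \ref{T1} contains the main theorem of \cite{DH} for every trace.
\end{rem}

\begin{proof}[Proof of Theorem \ref{T2}]
Take $\epsilon=0$, so that \eqref{char} becomes $\dot z=\beta-\alpha-(1+2g)z$, $\dot g=g+g^2$. Fix $T>0$ and put
\[
u_0:=(e^T-1)\sqrt{\beta/\alpha},\qquad u(s):=(u_0+1)e^{-s}-1.
\]
On $[0,T]$, the function $u$ decreases to $u(T)=(1-e^{-T})(\sqrt{\beta/\alpha}-1)>0$. Using $\dot u=-u-1$, one checks that
\[
g:=\frac1u,\qquad z:=u\Big(\beta\,\frac{e^s-1}{u_0}-\alpha\Big)
\]
solve the system. Moreover $z(0)=-\alpha u_0<0$ and $m_1(0,z(0))\leq\alpha/|z(0)|=g(0)$. By Proposition \ref{barrier},
\[
\lambda(T)\geq z(T)=(1-e^{-T})(\sqrt{\beta}-\sqrt{\alpha})^2=(1-e^{-T})(1-\sqrt{\Theta})^2.
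\]
In particular $\mu_T(\{0\})=1-\alpha$. As the range projection of $X_T$ is $\bigvee_iP_i(T)$, we get both its trace and the inequality. Optimality is proved in Section 6.
\end{proof}

\section{Sums with matrix coefficients}
In this section the time $t>0$ is fixed, and $E:=\mathrm{id}\otimes\tau$ is the conditional expectation from $M_d(\mathscr A)$ onto $M_d(\mathbb C)$. We show that an excess of total rank forces a lower bound of order $\bar t$ in at least one direction of $\mathbb C^d$.

\subsection{Integration by parts}
Let $\mathscr N_i$ be the von Neumann algebra generated by $\mathscr B$ and the $Y^j_t$, $j\neq i$. By freeness, the algebra $\mathscr P_i$ generated by $\mathscr N_i$ and $(Y^i_t)^{\pm1}$ is the algebraic free product of $\mathscr N_i$ and the Laurent polynomials. So there is a derivation $\partial_i:\mathscr P_i\to\mathscr P_i\otimes\mathscr P_i$, for the action $a(x\otimes y)b=ax\otimes yb$, such that $\partial_i\mathscr N_i=0$ and $\partial_iY^i_t=1\otimes Y^i_t$. The next lemma is a form of Voiculescu's conjugate relation (\cite{Voi}). We include the proof because we need the norm estimate.

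\begin{lem}\label{IPP}
There is $\xi_i\in\mathscr A$ with $\|\xi_i\|\leq2/\sqrt t$ such that $(\tau\otimes\tau)(\partial_iF)=\tau(\xi_iF)$ for all $F\in\mathscr P_i$.
\end{lem}

\begin{proof}
Write $U=Y^i_t$, $r_k=\tau(U^k)=r_{-k}\in\mathbb R$, and $H(z)=1+2\sum_{k\geq1}r_kz^k$. In the unit disc, $\Re H>0$ and $(H-1)e^{tH/2}=z(H+1)$ (\cite{Biane}, \cite{Biane2}). Hence
\[
|H-1|^2(1+t\,\Re H)\leq|H+1|^2=|H-1|^2+4\,\Re H,
\]
that is, $|H-1|\leq2/\sqrt t$. In particular, the law of $U$ has density $\Re H$ with respect to the normalized Haar measure. Put $\xi_i:=-\sqrt{-1}\,(\Im H)(U)$.

For $k\geq1$ we have $(\tau\otimes\tau)(\partial_iU^{\pm k})=\pm s_k$, where $s_k=\sum_{l=0}^{k-1}r_lr_{k-l}$. Since $H^2=1+4\sum_ks_kz^k$, the Fourier series of $\Re H\,\Im H$ on the circle is $2\sum_ks_k\sin k\phi$. Thus $\tau(\xi_iU^{\pm k})=\pm s_k$ and $\tau(\xi_i)=0$, which proves the formula for Laurent polynomials.

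It remains to consider an alternating product $F$ of centered elements with at least one letter from $\mathscr N_i$. Such a product is orthogonal to $W^{\star}(U)$, so $\tau(\xi_iF)=0$. In each term of $\partial_iF$, one of the two tensor factors is a product of this type multiplied by an element of $W^{\star}(U)$. So the left side vanishes as well.
\end{proof}

We apply $\partial_i$ entrywise to matrices, and denote by $a\odot b$ the matrix with entries $\sum_la_{jl}\otimes b_{lk}$. Then $\tau\otimes\tau$ maps $a\odot b$ to $E(a)E(b)$. For $a_j\in M_d(\mathscr B)$, we have
\begin{equation}\label{der}
\partial_ia_j(t)=\delta_{ij}\big(1\odot a_i(t)-a_i(t)\odot1\big).
\end{equation}

\subsection{The isotropic case}

\begin{lem}\label{flat}
Let $x_1,\dots,x_n\in M_d(\mathscr B)$ be positive, $S_i:=x_i(t)$ and $S:=\sum_iS_i$. Assume that $S\leq1$ and that, for some $\delta>0$,
\[
\sum_iE\big(S_i-S_i(S+s)^{-1}S_i\big)\geq\delta\qquad\text{for all }s\in(0,1].
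\]
Then $S\geq c\,\bar t$, where $c>0$ depends only on $n,d,\delta$.
\end{lem}

\begin{proof}
Put $R:=(S+s)^{-1}$. In this proof $m_k:=\tau_d(R^k)$ and $\Sigma_k:=\sum_{l=1}^{k-1}m_lm_{k-l}$, and the norms $\|\cdot\|_p$ refer to $\tau_d$. By \eqref{der},
\[
\partial_iR=RS_i\odot R-R\odot S_iR.
\]
This formula, and the use of Lemma \ref{IPP} for products involving $R$, are justified by expanding $R$ in powers of $1-(S+s)/2$. Indeed, the differentiated series converges in the projective tensor norm. Applying Lemma \ref{IPP} to $R$ and to $S_iR^k$, we get
\begin{equation}\label{SD0}
E(\xi_iR)=E(RS_i)E(R)-E(R)E(S_iR)
\end{equation}
and, for $k\geq1$,
\begin{align}\label{SD}
\Tr\big[E(S_i-S_iRS_i)E(R^k)\big]&=\tau_d\big((1-\xi_i)S_iR^k\big)\\
&\quad+\sum_{l=2}^k\Tr\big[E(S_iR^lS_i)E(R^{k+1-l})\big]\notag\\
&\quad-\sum_{l=1}^k\Tr\big[E(S_iR^l)E(S_iR^{k+1-l})\big].\notag
\end{align}
Sum \eqref{SD} over $i$ and take real parts. The left side is at least $\delta m_k$. We have $\sum_iS_i^2\leq S\leq R^{-1}$ and $\|E(a)\|_2\leq\|E(a)\|_1\leq\|a\|_1$, so that
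\begin{equation}\label{CS}
\sum_i\|S_iR^{l/2}\|_2^2\leq m_{l-1},\qquad\sum_i\|E(S_iR^l)\|_2^2\leq m_{l-1}m_l.
\end{equation}
Hence the first line on the right of \eqref{SD} contributes at most $3\sqrt{nm_{k-1}m_k/\bar t}$, and the second at most $\Sigma_k$.

For the third line, let first $k=1$. Put $G:=E(R)$ and $\Gamma_i:=G^{1/2}E(S_iR)G^{-1/2}$. By \eqref{SD0},
\[
\Gamma_i^{\star}-\Gamma_i=G^{-1/2}E(\xi_iR)G^{-1/2}.
\]
For $u\in\mathbb C^d$ we have $|u^{\star}E(\xi_iR)u|=|\tau(\xi_i\,u^{\star}Ru)|\leq\|\xi_i\|\,u^{\star}Gu$. Thus $\|\Im\Gamma_i\|\leq1/\sqrt t$ and
\[
-\Re\Tr\big[E(S_iR)^2\big]=-\Re\Tr(\Gamma_i^2)\leq\Tr\big[(\Im\Gamma_i)^2\big]\leq d/t.
\]
We obtain $\delta m_1\leq3\sqrt{ndm_1/\bar t}+nd/\bar t$, and therefore $m_1\leq C/\bar t$.

For $k\geq2$, \eqref{CS} bounds the contribution of the third line by
\[
\sum_{l=1}^k\sqrt{m_{l-1}m_{k+1-l}}\,\sqrt{m_lm_{k-l}}\leq2\sqrt{dm_1m_{k-1}m_k}+\Sigma_k.
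\]
Altogether $\delta m_k\leq C\sqrt{m_{k-1}m_k/\bar t}+2\Sigma_k$, whence $m_k\leq C(m_{k-1}/\bar t+\Sigma_k)$. The numbers $N_1:=\max(1,\bar tm_1)$ and $N_k:=\bar t^{\,k}m_k$, $k\geq2$, then satisfy
\[
N_1\leq C,\qquad N_k\leq C\sum_{l=1}^{k-1}N_lN_{k-l}.
\]
Comparison with the Catalan recursion gives $N_k\leq(4C^2)^k$. So $\|R\|=\lim_km_k^{1/k}\leq4C^2/\bar t$. The constant does not depend on $s$, and we let $s\to0$.
\end{proof}

\subsection{Reduction to the isotropic case}
The hypothesis of Lemma \ref{flat} is reached through a change of metric. This change is allowed to be singular, which is why the next lemma needs no assumption on $q$.

\begin{lem}\label{scale}
Let $q\in M_{nd}(\mathscr A)$ be a non zero projection. There exist positive matrices $h_1,\dots,h_n\in M_d(\mathbb C)$ with $\sum_i\Tr h_i=1$, and $x\in M_{nd}(\mathscr A)$ with diagonal blocks $x_{ii}\in M_d(\mathscr A)$, such that
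\[
0\leq x=qxq\leq h:=\operatorname{diag}(h_1,\dots,h_n),\qquad E(x_{ii})\geq\frac{\tau_{nd}(q)}{nd}\,h_i.
\]
\end{lem}

\begin{proof}
Let $E'$ be the trace preserving expectation onto block diagonal scalar matrices. For such a matrix $h>0$, let $x(h)$ be the inverse of $qh^{-1}q$ in the corner defined by $q$. Then $h^{-1/2}x(h)h^{-1/2}$ is the range projection of $h^{-1/2}q$. Hence
\[
x(h)\leq h,\qquad\Tr\big(h^{-1}E'(x(h))\big)=\tau_{nd}(q).
\]
For $\eta>0$, consider the compact convex set of block diagonal matrices with $\Tr h=1$ and $h\geq\eta/(1+nd\eta)$. The continuous map
\[
h\longmapsto\frac{E'(x(h))+\eta}{\Tr(E'(x(h))+\eta)}
\]
sends it to itself. Brouwer's theorem provides $h_{\eta}$ and a number $\chi$ with $E'(x(h_{\eta}))+\eta=\chi h_{\eta}$. Multiplying by $h_{\eta}^{-1}$ and taking the trace, we find $\chi\geq\tau_{nd}(q)/(nd)$. Any weak$^{\star}$ cluster point $(h,x)$ of $(h_{\eta},x(h_{\eta}))$ as $\eta\to0$ has the required properties.
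\end{proof}

\begin{pro}\label{key}
Let $p_1,\dots,p_n\in M_d(\mathscr B)$ be projections with $\sum_i\tau_d(p_i)\geq d+\eta$, where $\eta>0$. For every $t>0$, there is a unit vector $u\in\mathbb C^d$ such that
\[
\sum_ip_i(t)\geq c\,\bar t\;uu^{\star},
\]
where $c>0$ depends only on $n,d,\eta$.
\end{pro}

\begin{proof}
Let $q$ be the projection onto the space of relations
\[
\Big\{(\zeta_1,\dots,\zeta_n):\ \zeta_i\in p_i(t)(\mathbb C^d\otimes\mathscr H),\ \sum_i\zeta_i=0\Big\}.
\]
Counting dimensions gives $\tau_{nd}(q)\geq\eta$. Take $h,x$ from Lemma \ref{scale}. Let $\sigma:=\sum_ih_i$ and let $W$ be its range. Below, negative powers of scalar matrices are taken on their ranges. The maps $b_i:=h_i^{1/2}\sigma^{-1/2}:W\to\mathbb C^d$ satisfy $\sum_ib_i^{\star}b_i=1_W$.

Let $\pi_i\in M_d(\mathscr B)$ be the projection onto the kernel of $p_i^{\perp}h_i^{1/2}$. Scalar matrices commute with $1\otimes Y^i_t$, so $\pi_i(t)$ is the projection onto the kernel of $p_i(t)^{\perp}h_i^{1/2}$. Put
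\[
S_i:=b_i^{\star}\pi_i(t)b_i,\qquad\Pi:=\operatorname{diag}(\pi_1(t),\dots,\pi_n(t)),
\]
and let $\Phi$ be the column with entries $\pi_i(t)b_i$. Then $S:=\sum_iS_i=\Phi^{\star}\Phi\leq1_W$.

The operator $y:=h^{-1/2}xh^{-1/2}$ is a positive contraction and $h^{1/2}y=xh^{-1/2}$. So $h^{1/2}$ maps the range of $y$ into the space of relations. This means that $\Pi y=y$ and $\Phi^{\star}y=0$. Thus $y$ is dominated by the difference between $\Pi$ and the range projection of $\Phi$, whence
\[
y\leq\Pi-\Phi(S+s)^{-1}\Phi^{\star},\qquad s>0.
\]
Taking the $i$-th diagonal block and conjugating by $b_i$, we get
\[
S_i-S_i(S+s)^{-1}S_i\geq b_i^{\star}y_{ii}b_i=\sigma^{-1/2}x_{ii}\sigma^{-1/2}.
\]
The expectations of the right sides add up to at least $\eta/(nd)$ on $W$. Lemma \ref{flat}, applied in $W$, gives $S\geq c\,\bar t\,1_W$. Equivalently,
\[
\sum_ih_i^{1/2}\pi_i(t)h_i^{1/2}\geq c\,\bar t\,\sigma.
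\]
The $i$-th term is a positive contraction whose range lies in that of $p_i(t)$, so it is at most $p_i(t)$. Finally $\Tr\sigma=1$, so $\sigma\geq uu^{\star}/d$ for some unit vector $u$.
\end{proof}

\section{Proof of Theorems \ref{T3} and \ref{T4} and of Corollary \ref{COR}}

\begin{proof}[Proof of Theorem \ref{T3}]
For $\eta>0$, let $O_{\eta}$ be the set of non zero subspaces $V$ such that
\[
\sum_i\tau_d\big({\bf 1}_{(\eta,\infty)}(Va_iV)\big)>\dim V+\eta.
\]
The left side is lower semicontinuous in $V$, so $O_{\eta}$ is open in the union of the Grassmannians. These sets increase as $\eta$ decreases, and by \eqref{expand} they cover all non zero subspaces. By compactness, a single $O_{\eta}$ does. This $\eta$ and the norms $\|a_i\|$ depend only on the individual distributions, and so will all the constants.

Put $X:=\sum_ia_i(t)$. We prove by induction on $k=\dim V$ that
\[
\|\zeta\|\leq C\,\bar t^{\,-k/2}\|X^{1/2}\zeta\|,\qquad\zeta\in V\otimes\mathscr H,
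\]
with $C$ independent of $V$. The case $k=0$ is trivial. For $k\geq1$, apply Proposition \ref{key} in $V$ to the projections $p_i={\bf 1}_{(\eta,\infty)}(Va_iV)\leq\eta^{-1}Va_iV$. It provides a unit vector $u\in V$ such that
\[
\|uu^{\star}\zeta\|\leq C\,\bar t^{\,-1/2}\|X^{1/2}\zeta\|.
\]
The vector $\zeta':=\zeta-uu^{\star}\zeta$ lies in $(V\ominus\mathbb Cu)\otimes\mathscr H$. Since $\|X\|\leq\sum_i\|a_i\|$, it satisfies $\|X^{1/2}\zeta'\|\leq C\,\bar t^{\,-1/2}\|X^{1/2}\zeta\|$. Applying the induction hypothesis to $\zeta'$ completes the step. The case $k=d$ is the stated bound. The example is given in Section 6.
\end{proof}

Before proving Theorem \ref{T4}, we note that $V\mapsto\dim(A_iV)$ is submodular, so that
\[
F_{\theta}(V+V')+F_{\theta}(V\cap V')\leq F_{\theta}(V)+F_{\theta}(V').
\]
The sum of two minimizers is therefore a minimizer. Hence \emph{the minimizer is unique as soon as all minimizers have the same dimension}. This holds for every choice of the $A_i$ when $1,\theta_1,\dots,\theta_n$ are rationally independent.

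\begin{proof}[Proof of Theorem \ref{T4}]
(1) Let $V_0$ be the minimizer and $d_0$ its dimension. Put $b_i:=A_i^{1/2}$ and $\mathscr H_i:=P_i(t)\mathscr H$. Then $\dim b_iV=\dim A_iV$, and $X_t=\Phi^{\star}\Phi$ with
\[
\Phi:\mathbb C^d\otimes\mathscr H\to\bigoplus_i\mathbb C^d\otimes\mathscr H_i,\qquad\Phi\zeta=\big((b_i\otimes P_i(t))\zeta\big)_i.
\]
Split $\mathbb C^d$ as $V_0\oplus V_0^{\perp}$ in the source, and as $b_iV_0\oplus(b_iV_0)^{\perp}$ in the $i$-th summand of the target. This gives triangular forms
\[
b_i=\begin{pmatrix}b_i'&*\\0&b_i''\end{pmatrix},\qquad\Phi=\begin{pmatrix}\Phi'&*\\0&\Phi''\end{pmatrix}.
\]
We show that $\Phi''$ and $\Phi'^{\star}$ are bounded below.

For $0\neq W\subset V_0^{\perp}$,
\[
\sum_i\theta_i\dim(b_i''W)-\dim W=F_{\theta}(V_0+W)-F_{\theta}(V_0)>0.
\]
Theorem \ref{T3}, applied to the operators $b_i''^{\star}b_i''\otimes P_i$, yields
\begin{equation}\label{inj}
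\Phi''^{\star}\Phi''\geq c\,\bar t^{\,d-d_0}.
\end{equation}

Next, $b_i'^{\star}$ is injective; let $L_i\subset V_0$ be its range. For $0\neq W\subset V_0$, we have $\dim b_i(V_0\ominus W)=\dim L_i-\dim(L_i\cap W)$. Hence
\begin{equation}\label{dual}
\dim W-\sum_i\theta_i\dim(L_i\cap W)=F_{\theta}(V_0\ominus W)-F_{\theta}(V_0)>0.
\end{equation}
Let $\mathcal E:=\{(v_1,\dots,v_n)\in V_0^n:\sum_iv_i=0\}$, with coordinate maps $\jmath_i:\mathcal E\to V_0$, and set $a_i:=\jmath_i^{\star}(1-L_i\otimes P_i)\jmath_i$. Given $0\neq U\subset\mathcal E$, put $U_i:=\jmath_iU$ and $W:=\sum_iU_i\neq0$. The space $U$ lies in the kernel of the sum map from $\bigoplus_iU_i$ onto $W$, so $\dim U\leq\sum_i\dim U_i-\dim W$. By \eqref{dual},
\[
\sum_i\rk(a_iU)=\sum_i\big(\dim U_i-\theta_i\dim(L_i\cap U_i)\big)>\sum_i\dim U_i-\dim W\geq\dim U.
\]
So Theorem \ref{T3} applies in $\mathcal E$, whose dimension is $(n-1)d_0$. It says that the product of the projections onto $\mathcal E\otimes\mathscr H$ and onto $\mathcal L:=\bigoplus_iL_i\otimes\mathscr H_i$ has squared norm at most $1-c\,\bar t^{\,(n-1)d_0}$ (this is trivial if $\mathcal E=0$). Thus, for $\zeta=(\zeta_i)\in\mathcal L$,
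\[
\frac1n\Big\|\sum_i\zeta_i\Big\|^2=\dist(\zeta,\mathcal E\otimes\mathscr H)^2\geq c\,\bar t^{\,(n-1)d_0}\|\zeta\|^2.
\]
Since $\Phi'^{\star}$ is the composition of $\bigoplus_ib_i'^{\star}$ with the sum map, we obtain
\begin{equation}\label{surj}
\Phi'\Phi'^{\star}\geq c\,\bar t^{\,(n-1)d_0}.
\end{equation}

By \eqref{inj}, $\ker\Phi=\ker\Phi'$. By \eqref{surj}, $\Phi'$ is onto, so this kernel has dimension $-F_{\theta}(V_0)$. This is the rank formula. Now let $\zeta=(\zeta',\zeta'')$. By \eqref{inj}, both $\|\zeta''\|$ and $\|\Phi'\zeta'\|$ are at most $C\,\bar t^{\,-(d-d_0)/2}\|\Phi\zeta\|$. By \eqref{surj}, $\dist(\zeta',\ker\Phi')\leq C\,\bar t^{\,-(n-1)d_0/2}\|\Phi'\zeta'\|$. Therefore $\dist(\zeta,\ker\Phi)\leq C\,\bar t^{\,-nd/2}\|\Phi\zeta\|$, which is the bound on the gap.

(2) If the $P_i$ are free, so are the $P_i(t)$, and the distribution of $X_t$ does not depend on $t$. For $\vartheta\in(0,1)^n$, let $X^{\vartheta}$ be the corresponding sum for free projections with traces $\vartheta_i$. Restricting it to $V\otimes\mathscr H$ shows that
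\begin{equation}\label{upper}
\rk X^{\vartheta}\leq d+F_{\vartheta}(V)\qquad\text{for all }V.
\end{equation}
Realize the projections as ${\bf 1}_{[0,\vartheta_i]}$ in a free product of copies of $L^{\infty}[0,1]$. Then $X^{\vartheta}$, and so its rank, increases with each $\vartheta_i$. Let $\vartheta$ tend to $\theta$ from below, with $1,\vartheta_1,\dots,\vartheta_n$ rationally independent. Part (1) and \eqref{upper} give $\rk X^{\theta}=d+\min F_{\theta}$.

Now use another realization, on the free product of $n$ copies of the Hilbert space $\mathbb C^2$ with distinguished vector $(1,0)$. The $i$-th projection is induced by the projection of the $i$-th factor onto $(\sqrt{\vartheta_i},\sqrt{1-\vartheta_i})$. For every $\vartheta$ this is the GNS representation of the reduced free product. The trace is given by a fixed vector, and $\vartheta\mapsto X^{\vartheta}$ is smooth in norm.

Suppose that $\gap(X^{\theta})>\delta>0$. For $\vartheta$ near $\theta$, the point $\delta$ is outside the spectrum of $X^{\vartheta}$. By holomorphic functional calculus, $\varphi(\vartheta):=\tau_d({\bf 1}_{(\delta,\infty)}(X^{\vartheta}))$ is then smooth. If $V$ minimizes $F_{\theta}$, we have $\varphi(\vartheta)\leq d+F_{\vartheta}(V)$ by \eqref{upper}, with equality at $\vartheta=\theta$. Hence
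\[
\dim(A_iV)=\frac{\partial\varphi}{\partial\vartheta_i}(\theta),\qquad1\leq i\leq n.
\]
These numbers are thus the same for all minimizers, and so is $\dim V$. The minimizer is then unique, contrary to the assumption.
\end{proof}

\begin{proof}[Proof of Corollary \ref{COR}]
We encode lattice polynomials by linear systems, a classical device in the representation theory of modular lattices. A \emph{datum} consists of a finite dimensional Hilbert space $\mathcal V$, positive operators $A_1,\dots,A_n$ on $\mathcal V$, and a linear form $\ell$ on $\mathcal V$. Put $X:=\sum_iA_i\otimes P_i(t)^{\perp}$. We say that the datum represents the subspace $\ell(\ker X)$ of $\mathscr H$.

The range of $P_i(t)$ is represented by $\mathcal V=\mathbb C$, $A_j=\delta_{ij}$, $\ell=\mathrm{id}$. Given two data, their direct sum with the form $\ell(v)+\ell'(v')$ represents the algebraic sum of the two subspaces. The compression of this direct sum to $\{(v,v'):\ell(v)=\ell'(v')\}$, with the form $\ell(v)$, represents their intersection. So every $\omega$ has a datum, depending only on $\omega$, which represents its value computed with algebraic sums.

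Fix a datum and let $d=\dim\mathcal V$. Let $q$ be the projection onto $\ker X$, and let $K$ be the projection onto $\ker\ell$. The numbers $1,1-\theta_1,\dots,1-\theta_n$ are rationally independent, so Theorem \ref{T4}(1) applies to both $X$ and $KXK$. The gap of $X$ shows that the entries of $q$ belong to $\mathcal C:=C^{\star}(1,P_1(t),\dots,P_n(t))$. Moreover $KXK\leq C\,Kq^{\perp}K$, and these two operators have the same kernel. Hence $\gap(Kq^{\perp}K)\geq c\,\bar t^{\,nd}$. The same bound holds for $K^{\perp}qK^{\perp}$, which has the same spectrum outside $\{0,1\}$. Since $K^{\perp}$ has rank at most one in $\mathcal V$, the element
\[
S_{\omega}:=\ell q\ell^{\star}\in\mathcal C
\]
satisfies $\gap(S_{\omega})\geq c\,\bar t^{\,nd}$.

It follows that $\ell q$ has closed range. This applies to every subexpression of $\omega$, so all the algebraic sums involved are closed. Thus $\omega_t$ is the range projection of $S_{\omega}$, and it belongs to $\mathcal C$. Finally,
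\[
S_{\omega\vee\omega'}=S_{\omega}+S_{\omega'}\leq C(\omega_t+\omega'_t),
\]
and both sides have the same kernel. So $\gap(\omega_t+\omega'_t)\geq c\,\bar t^{\,N}$, and we conclude by \eqref{angle}.
\end{proof}

\begin{rem}
For given $\omega$ and $\omega'$, the proof uses Theorem \ref{T4} finitely many times. The conclusion for this pair therefore holds for all $\theta\in(0,1)^n$ outside finitely many rational hyperplanes.
\end{rem}

\section{Analysis of the bounds}
\subsection{The constant of Theorem \ref{T2}}
Fix $t$ and $\Theta$, and put $\sigma:=1-e^{-t}$. Take $P_1=\dots=P_n=P$ with $\tau(P)=\theta=\Theta/n$, and let $n\to\infty$. The operators
\[
x_i:=P^{\perp}P_i(t)P^{\perp}=P^{\perp}-(P^{\perp}Y^i_tP^{\perp})(P^{\perp}Y^i_tP^{\perp})^{\star}
\]
are identically distributed. They are free in $P^{\perp}\mathscr AP^{\perp}$, because compression by a free projection preserves freeness (\cite{NS}, Lecture 14). Writing $y:=PY^i_tP$, we have $\tau(x_i^k)=\tau((P-y^{\star}y)^k)$ for $k\geq1$. By freeness, $\|y-e^{-t/2}P\|_2^2=\sigma\theta^2$. Hence $\tau(x_i^k)=\theta(\sigma^k+O(\sqrt{\theta}))$, and $n\tau(x_i^k)\to\Theta\sigma^k$.

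By the limit theorem for free triangular arrays (\cite{NS}, Theorem 13.1), the distribution of $\sum_ix_i$ tends to the measure with free cumulants $\Theta\sigma^k$. This is the free Poisson law of rate $\Theta$ and jump size $\sigma$, whose support contains $\sigma(1-\sqrt{\Theta})^2$. The difference $\sum_iP_i(t)-\sum_ix_i$ has rank at most $2\theta$, so the distribution of $\sum_iP_i(t)$ has the same weak limit. Together with the bound already proved, this gives
\[
\lim_{n\to\infty}\gap\Big(\sum_{i=1}^nP_i(t)\Big)=(1-e^{-t})(1-\sqrt{\Theta})^2.
\]

\subsection{The exponent of Theorem \ref{T3}}
Let $n=2$ and let $\mathscr B$ be a $\mathrm{II}_1$ factor. Take $P_1=P_2=P$ of trace $\theta\in(1/2,d/(2d-1))$, and a partial isometry $u\in\mathscr B$ with $u^{\star}u=P^{\perp}$ and $uu^{\star}\leq P$. Define $T_1,T_2\in M_d(\mathscr B)$ by
\[
(T_1\zeta)_k=P\zeta_k,\qquad(T_2\zeta)_k=P\zeta_k-u\zeta_{k+1},\qquad1\leq k\leq d,
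\]
with $\zeta_{d+1}=0$, and put $a_i:=T_i^{\star}T_i$. Both $T_i$ act as the identity on $\mathbb C^d\otimes P\mathscr H$. So $\rk(a_iV)\geq\theta\dim V$, and \eqref{expand} holds.

The kernel of $T_1(t)$ has dimension $d(1-\theta)>(d-1)\theta$, and each coordinate of $T_2(t)\zeta$ lies in $P_2(t)\mathscr H$. This kernel therefore contains some $\zeta\neq0$ for which the first $d-1$ coordinates of $T_2(t)\zeta$ vanish. Let $\varepsilon:=\|P_1(t)-P_2(t)\|$. It is $O(\sqrt t)$, since $\|Y_t-1\|=O(\sqrt t)$ (\cite{Biane}). We have $\|P_2(t)\zeta_k\|\leq\varepsilon\|\zeta_k\|$ for all $k$, and so for $k<d$
\[
\sqrt{1-\varepsilon^2}\,\|\zeta_{k+1}\|\leq\|P_2(t)^{\perp}\zeta_{k+1}\|=\|P_2(t)\zeta_k\|\leq\varepsilon\|\zeta_k\|.
\]
Consequently, as $t\to0$,
\[
\big\langle(a_1(t)+a_2(t))\zeta,\zeta\big\rangle=\|P_2(t)\zeta_d\|^2=O(t^d)\,\|\zeta\|^2.
\]
The bottom of the spectrum of $a_1(t)+a_2(t)$ is thus exactly of order $t^d$ for small $t$.

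\end{document}
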